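# Concentric Balls Are the Easiest Composite Hypotheses to Distinguish in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite hypotheses on the mean of a Gaussian vector are studied in the Neyman–Pearson framework. A sharp isoperimetric inequality is proved for power functions. Given the volume of the set on which a rule has power at most $\alpha$, the volume of the set on which it has power below any $\beta>\alpha$ is minimized by the energy detector, and only by its translates. The result is non-asymptotic, holds in every dimension, and assumes nothing about the shape of either set. It yields rules that are optimal simultaneously for all increasing functions of the detection probability, under worst-case or integrated false-alarm control. The main step, of independent interest, is that balls minimize the boundary torsional rigidity among all sets of given volume.

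**Index Terms.** Composite hypotheses, energy detector, isoperimetric inequality, power function.

## I. Introduction

Tests on a vector parameter rarely admit a uniformly most powerful (UMP) rule. For a Gaussian mean, the usual substitute is the energy detector, or chi-square test. It has the best average power on spheres [3], and it is maximin and UMP invariant [2]. Isaacson [4] proposed to compare rules by the volume of the region where the power is low, in the limit where this region shrinks to a simple null (see also [5]). Each of these criteria restricts the competing rules, is concave in the power function, or is local. Recent work on alternatives of general shape [6] studies the order of magnitude of the detection threshold.

Motivated by human decision makers, Song, Dulek and Gezici [1] maximize the integral of a nonlinear function $g$ of the detection probability. They show that an optimal rule thresholds a statistic which depends on the rule's own power function. For scalar exponential families this leads to a grid search, to be repeated for each $g$. For vector parameters the condition does not identify the optimum. Symmetry does not identify it either, since the weighting functions of prospect theory are not concave (see Remark 3).

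Because $g$ describes a subjective perception, it is seldom known. We therefore ask whether one rule can be optimal for every increasing $g$. This requires sharp control of every level set of an arbitrary power function. Our contributions are as follows.

1. In Section III, we prove that if two sets of Gaussian means can be distinguished with given error probabilities, then so can their spherical rearrangements (Theorem 1). The Euclidean isoperimetric inequality is the zero-noise limit.
2. For this purpose, we prove that balls minimize the boundary torsional rigidity of Brasco, González and Ispizua [11] among all sets of given volume (Theorem 3).
3. In Sections IV–VI, we obtain sharp bounds on nonlinear objectives for hypotheses of any shape. For spherical hypotheses, one rule attains the bound for all increasing $g$.

Riesz's rearrangement inequality [7] compares convex integrals of smoothed sets, but not individual level sets. Our differentiation of level-set volumes follows Talenti [8] and Nicola and Tilli [9]; see [10] for a recent comparison theorem of this kind. Lemma 2 refines the Li–Yau inequality [15] for bounded functions. Sharp bounds on the boundary torsional rigidity were known for planar simply connected sets and for convex sets [11], [12]. The analogue of Theorem 3 for the $L^2$ boundary norm is false [13]. The idea of bounding an isoperimetric profile through the mean curvature of an extremal set is classical; see Kleiner [14].

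## II. Problem Formulation

We observe $Y=\theta+Z$, where $\theta\in\mathbb R^d$, $d\ge1$, and $Z\sim N(0,I_d)$. A known covariance matrix or repeated observations reduce to this case. A decision rule is a measurable map $\delta:\mathbb R^d\to[0,1]$, and its power function is
$$p(\theta;\delta)=\mathrm E[\delta(\theta+Z)].$$
Rules that agree almost everywhere are identified.

We write $|A|$ for Lebesgue measure, $B_r$ for the closed centered ball of radius $r$, $\omega_d=|B_1|$, and $P(r)=d\omega_dr^{d-1}$. The *volume radius* of $A$ is
$$\operatorname{rad}A=(|A|/\omega_d)^{1/d}.$$
If a probability measure $\Lambda$ has a density, $\Lambda^\sharp$ denotes the measure whose density is its symmetric decreasing rearrangement. Thus $\Lambda(A)\le\Lambda^\sharp(B_{\operatorname{rad}A})$ [7, Ch. 3].

The energy detector is $\delta_R(y)=\mathbb 1\{\|y\|>R\}$. Its power function is $1-U(\|\theta\|,R)$, where, for any unit vector $e$,
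$$U(r,R)=\Pr(\|re+Z\|\le R).$$
The function $U$ is strictly decreasing in $r$ and strictly increasing in $R$.

Finally, let $W$ be uniform on the unit sphere, and put
$$M(z)=\mathrm E[e^{zW_1}],\qquad F(z)=M(z)/M'(z).$$
The function $v(x)=M(R\|x\|)$ solves $\Delta v=R^2v$, where $\Delta$ is the Laplacian.

## III. Structural Results

### A. An Isoperimetric Inequality for Power Functions

**Theorem 1.** *Let $0<\alpha<\beta<1$ and $0\le r_0<\infty$. Define $R$ and $r_1$ by*
$$1-U(r_0,R)=\alpha,\qquad 1-U(r_1,R)=\beta. \tag{1}$$
*Let $\delta$ be a rule for which $\{\theta:p(\theta;\delta)\le\alpha\}$ is non-empty and has volume radius at least $r_0$. Then*
$$\operatorname{rad}\{\theta:p(\theta;\delta)<\beta\}\ \ge\ r_1 .$$
*Equality holds if and only if $\delta$ is a translate of $\delta_R$.*

*Proof.* See Appendix D. ∎

Thus, suppose some rule has false-alarm probability at most $\alpha$ on $\Theta_0$ and detection probability at least $\beta$ outside a set $K$ of finite volume. Then an energy detector does the same when $\Theta_0$ and $K$ are replaced by concentric balls of the same volumes.

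**Remark 1.** Let $\Phi$ be the standard normal distribution function, and let the noise be $\sigma Z$. For compact $A$, the rule $\mathbb 1\{\operatorname{dist}(y,A)>s/2\}$ separates $A$ from the complement of $A+B_s$, with both errors at most $\alpha=\Pr(\sigma\|Z\|\ge s/2)$. Theorem 1 and the Neyman–Pearson lemma give
$$\operatorname{rad}(A+B_s)\ge\operatorname{rad}A+2\sigma\Phi^{-1}(1-\alpha).$$
As $\sigma\to0$, this becomes the isoperimetric inequality $\operatorname{rad}(A+B_s)\ge\operatorname{rad}A+s$.

### B. Ingredients of the Proof

The first ingredient turns a power function into a supersolution of a linear equation. For $R>0$, define the decreasing bijection $V_R:(0,U(0,R)]\to[1,\infty)$ by
$$V_R(U(r,R))=M(Rr),\qquad r\ge0 .$$

**Lemma 2.** *Suppose that $u=1-p(\cdot\,;\delta)$ satisfies $0<u\le U(0,R)$. Then $v=V_R(u)$ is smooth and*
$$\Delta v\le R^2v .$$
*The inequality is strict everywhere unless $\delta$ is a translate of $\delta_R$.*

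*Proof.* See Appendix B. ∎

The second ingredient is geometric. For a set $K$ of finite perimeter, let $\sigma_K$ be its perimeter measure, which is surface area when $\partial K$ is Lipschitz. The boundary torsional rigidity [11] is
$$T(K;R)=\sup_{\varphi}\Big\{2\int\varphi\,d\sigma_K-\int_K\big(\|\nabla\varphi\|^2+R^2\varphi^2\big)\Big\},$$
where $\varphi$ ranges over bounded Lipschitz functions on $\mathbb R^d$. For Lipschitz domains, $T(K;1)$ is the squared norm of the trace map $H^1(K)\to L^1(\partial K)$. On $B_r$ the maximizer is $M(R\|x\|)/(RM'(Rr))$.

**Theorem 3.** *Let $K\subset\mathbb R^d$ have finite perimeter and volume radius $r\in(0,\infty)$. Then, for every $R>0$,*
$$T(K;R)\ \ge\ T(B_r;R)=P(r)F(Rr)/R .$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $v>0$ be smooth on $\mathbb R^d$. Suppose that $\{v\le t\}$ is compact for all $t<t_1$, and that $\Delta v\le R^2v$ on $\{v<t_1\}$. Then*
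$$t\mapsto M\big(R\operatorname{rad}\{v<t\}\big)/t$$
*is non-decreasing on $(\inf v,t_1)$.*

*Proof.* See Appendix D. ∎

**Remark 2.** The substance of Theorem 1 is the composite case $r_0>0$. Talenti's argument bounds the flux through $\{v=t\}$ by $R^2\int_{\{v<t\}}v$. This suffices for a comparison that starts at the minimum of $v$, which is the case $r_0=0$. For a null set of positive volume, the integral can exceed its value in the radial case, and the argument breaks down. Theorem 3 gives a bound that depends only on the volume of the current level set.

### C. Numerical Example

For $d=3$,
$$U(r,R)=\Phi(R-r)-\Phi(-R-r)-\frac{\Phi'(R-r)-\Phi'(R+r)}{r}.$$
With $r_0=2$, $\alpha=0.1$ and $\beta=0.9$, we get $R\approx3.65$ and $r_1\approx4.69$. Two-point Neyman–Pearson bounds combined with the Brunn–Minkowski inequality give only $r_0+z\approx4.56$, where $z=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$. The gap is unbounded in the dimension, since the central limit theorem gives $r_1\sim(2d)^{1/4}\sqrt z$ for fixed $r_0$.

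## IV. Composite Null: Supremum False-Alarm Control

Let the null set $\Theta_0$ be non-empty and measurable, with $r_0=\operatorname{rad}\Theta_0<\infty$, and let the alternative be its complement. We weight alternatives by Lebesgue measure. Since this measure is infinite, we write the objective of [1] as a loss to be minimized:
$$L_g(\delta;\Theta_0)=\int_{\mathbb R^d\setminus\Theta_0}\big[g(1)-g(p(\theta;\delta))\big]\,d\theta .$$

**Theorem 5.** *Let $1-U(r_0,R)=\alpha\in(0,1)$. If $\sup_{\theta\in\Theta_0}p(\theta;\delta)\le\alpha$, then for every non-decreasing $g:[0,1]\to\mathbb R$,*
$$L_g(\delta;\Theta_0)\ \ge\ L_g(\delta_R;B_{r_0}). \tag{2}$$
*If the right side is finite and $g$ is not constant on $(\alpha,1)$, equality forces $(\delta,\Theta_0)$ to be a translate of $(\delta_R,B_{r_0})$ up to null sets.*

*Proof.* See Appendix E. ∎

For the null hypothesis $\|\theta\|\le r_0$, the energy detector is therefore optimal for all $g$ at once. Its loss is finite whenever $g$ is Hölder continuous at $1$, as are the weighting functions in [1].

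**Remark 3.** Rotational symmetry alone does not give this conclusion. Let $\Theta_0=B_{r_0}$, and weight only the shell $r_0<\|\theta\|\le r$. There the power of $\delta_R$ is at most $b=1-U(r,R)$. The rule $\mathbb 1\{y_1>r_0+\Phi^{-1}(1-\alpha)\}$ is feasible, and by the Neyman–Pearson lemma its power exceeds $b$ near $(r,0,\dots,0)$. It therefore beats $\delta_R$ for $g(t)=(t-b)_+^2$.

**Remark 4.** For continuous $g$, the bound (2) holds asymptotically in any locally asymptotically normal model with identity Fisher information, for rules of asymptotic level $\alpha$ on the local null set $\Theta_0$. Indeed, along subsequences the local power functions converge pointwise to a Gaussian power function [16, Chs. 7, 15], and Fatou's lemma applies.

## V. Composite Null: Integrated False-Alarm Control

**Theorem 6.** *Let $\Lambda_0$ be a probability measure with a density, carried by a set $\Theta_0$ with $r_0=\operatorname{rad}\Theta_0<\infty$. Choose $R$ so that $\int p(\theta;\delta_R)\,\Lambda_0^\sharp(d\theta)=\alpha\in(0,1)$. Then every rule with $\int p(\theta;\delta)\,\Lambda_0(d\theta)\le\alpha$ satisfies (2) for every non-decreasing $g$.*

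*Proof.* See Appendix E. ∎

In particular, $\delta_R$ is optimal for all $g$ when $\Theta_0=B_{r_0}$ and $\Lambda_0$ has a radially non-increasing density.

## VI. Alternatives of Finite Volume

In equivalence testing, the alternative $\Theta_1$ has finite volume and the null set is its complement. Here the alternatives can be weighted by a probability measure, as in [1].

**Theorem 7.** *Let $\Lambda_1$ be a probability measure with a density, carried by a set $\Theta_1$ with $r_1=\operatorname{rad}\Theta_1<\infty$. Let $U(r_1,R)=\alpha\in(0,1)$. If $\sup_{\theta\notin\Theta_1}p(\theta;\delta)\le\alpha$, then for every non-decreasing $g$,*
$$\int g(p(\theta;\delta))\,\Lambda_1(d\theta)\ \le\ \int g(p(\theta;1-\delta_R))\,\Lambda_1^\sharp(d\theta).$$

*Proof.* See Appendix E. ∎

Hence, for testing $\|\theta\|\ge r_1$ against $\|\theta\|<r_1$, the rule $\mathbb 1\{\|y\|\le R\}$ is optimal for every increasing $g$ and every radially non-increasing prior density.

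## VII. Conclusion

We determined the exact trade-off between the volumes of two level sets of a Gaussian power function. For spherical hypotheses and the weights considered here, it gives one optimal rule for all increasing perceptions of the detection probability. For other shapes it gives the best bound in terms of volume, but does not identify the optimal rule.

## Appendix A: Properties of $F$

We have $M''+(d-1)M'/z=M$, and hence
$$F'=1-F^2+(d-1)F/z. \tag{3}$$
In terms of Bessel functions, $F=I_{d/2-1}/I_{d/2}$ and $M'(z)=(z/d)\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_{d/2}$ [17, §10.21]. Logarithmic differentiation gives
$$F(z)=\frac dz+\sum_k\frac{2z}{z^2+j_k^2}. \tag{4}$$
Thus $F>d/z$ and $(zF)'>0$. Also $F'<0$, because $(1/F)'=(\log M)''$ is a positive variance.

By [17, §10.40], $F$ has an asymptotic expansion $1+(d-1)/(2z)+\cdots$ in powers of $1/z$. By (3), its derivatives also have such expansions, so it can be differentiated termwise.

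Define
$$\lambda(r)=\frac{(PF)'(r)}{P(r)}=1-F(r)^2+\frac{2(d-1)F(r)}r .$$
Let $d\ge2$. For $h>0$, put $a(h)=F((d-1)/h)$. For $h\le0$, let $a(h)\in(0,1]$ solve $a-1/a=h$. The function $a$ is strictly increasing, and $a(h)>h$.

**Lemma 8.** *Let $d\ge2$ and $r_0>0$. There is $c_0\in(0,1]$ such that, whenever $r\ge r_0$ and $a(h)\le F(r)$,*
$$1+2h\,a(h)-a(h)^2\ \le\ \lambda(r)-c_0\big(F(r)-a(h)\big).$$

*Proof.* By (4),
$$\lambda(r)=\frac{d(d-2)}{r^2}+\sum_k\Big[\frac{2(d-2)}{r^2+j_k^2}+\frac{4j_k^2}{(r^2+j_k^2)^2}\Big],$$
so $\lambda'<0$. As $r\to\infty$, the expansion of $F$ gives $\lambda\to0$ and $\lambda'/F'\to2$. Hence $c_0=\min\{1,\inf_{r\ge r_0}\lambda'/F'\}$ is positive, and
$$\lambda(r)-\lambda(\ell)\ge c_0\big(F(r)-F(\ell)\big),\qquad r_0\le r\le\ell .$$
For $h>0$, this is the claim with $\ell=(d-1)/h$. Letting $\ell\to\infty$ gives $\lambda(r)\ge c_0(F(r)-1)$. This proves the claim for $h\le0$, where its left side is $a^2-1\le c_0(a-1)$. ∎

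## Appendix B: Proof of Lemma 2

Let $c_R=(2\pi)^{-d/2}P(R)e^{-R^2/2}$. Polar coordinates and the divergence theorem give
$$\partial_RU=c_Re^{-r^2/2}M(Rr),\qquad-\partial_rU=c_Re^{-r^2/2}M'(Rr). \tag{5}$$
Both $U(r,R)$ and $M(Rr)$ are smooth functions of $r^2$, and the derivative of $U$ with respect to $r^2$ never vanishes. So $V_R$ is smooth up to its endpoint, and $v$ is smooth.

By translation, it suffices to prove the inequality at $\theta=0$. Put $\psi=1-\delta$. At this point,
$$u=\mathrm E[\psi(Z)],\qquad\nabla u=\mathrm E[Z\psi(Z)],\qquad\Delta u=\mathrm E[(\|Z\|^2-d)\psi(Z)].$$
Write $u(0)=U(r,R)$ and $\nabla u(0)=-me$, with $m\ge0$ and $\|e\|=1$.

*Step 1: comparison with balls.* For $s\ge0$, define $R_s$ by $U(s,R_s)=u(0)$, so that $R_r=R$. Let $\psi_s(z)=\mathbb 1\{\|z+se\|\le R_s\}$. At the origin, the function $\theta\mapsto\mathrm E[\psi_s(\theta+Z)]$ has gradient $-D(s)e$, where $D(s)=-\partial_rU(s,R_s)$. Denote its Laplacian there by $L(s)$.

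As in the Neyman–Pearson lemma,
$$\mathrm E\big[(\psi(Z)-\psi_s(Z))(\|Z+se\|^2-R_s^2)\big]\ge0,$$
with equality only if $\psi=\psi_s$. Since $\mathrm E\psi=\mathrm E\psi_s$, this reads
$$\Delta u-2sm\ \ge\ N(s):=L(s)-2sD(s). \tag{6}$$
Taking $\psi=\psi_{s'}$ in (6) gives $N(s)\le N(s')-2(s-s')D(s')$ for all $s,s'\ge0$. Since $D$ is continuous, $N'=-2D$.

*Step 2: the function $q(s)=D(s)/s$ is strictly decreasing.* By (5), $q$ extends continuously to $s=0$ with a positive value. With $z=sR_s$,
$$\log q(s)=\text{const}+d\log R_s-\tfrac12(R_s^2+s^2)+\log\frac{M'(z)}z .$$
We have $dR_s/ds=1/F(z)$ by (5), and $(\log(M'(z)/z))'=F(z)-d/z$. Using (3),
$$(\log q)'=\frac{d/R_s-R_s}{F}-s+\Big(F-\frac dz\Big)\Big(R_s+\frac sF\Big)=R_s\Big(F-\frac1F-\frac dz\Big)=-\frac{(zF)'}{sF}<0 .$$

*Step 3: change of variable.* Take $s=m/q(r)$ in (6). This gives
$$\Delta u-\frac{m^2}{q(r)}\ \ge\ N(s)+q(r)s^2 .$$
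As a function of $s$, the right side has derivative $2s(q(r)-q(s))$. By Step 2, it has a unique minimum at $s=r$. Therefore
$$\Delta u-\frac{\|\nabla u\|^2}{q(r)}\ \ge\ L(r)-\frac{D(r)^2}{q(r)}, \tag{7}$$
with equality only if $\psi=\psi_r$.

By (5), at the point $U(r,R)$ we have $V_R'=-(R/c_R)e^{r^2/2}<0$ and $V_R''=-V_R'/q(r)$. Multiply (7) by $V_R'$, which reverses the inequality. The left side becomes $\Delta v(0)$. The right side becomes the Laplacian of $V_R(U(\|x\|,R))=M(R\|x\|)$ at $x=re$, which is $R^2M(Rr)=R^2v(0)$. ∎

## Appendix C: Proof of Theorem 3

Since $T(K;R)=R^{-d}T(RK;1)$, we may take $R=1$.

If $d=1$, then $K$ is a finite union of intervals with disjoint closures. Take the optimal $\varphi$ on one interval and $\varphi=0$ on the others. Since $F$ decreases, this gives $T(K;1)\ge2F(r)$. From now on $d\ge2$.

Write
$$Q_K(\varphi,\zeta)=\int_K(\nabla\varphi\cdot\nabla\zeta+\varphi\zeta),\qquad J(K,\varphi)=2\int\varphi\,d\sigma_K-Q_K(\varphi,\varphi).$$
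We use the isoperimetric inequality, the Gauss–Green formula, and the following standard facts [18, Chs. 12–16], [19, Ch. 5].

- For bounded continuous $\zeta\ge0$, the weighted total variation $\int\zeta\,d|Df|$ is lower semicontinuous under $L^1$ convergence of $f$.
- $\sigma_{K\cup G}+\sigma_{K\cap G}\le\sigma_K+\sigma_G$.
- Let $B=B(y,s)$ be an open ball and $m(s)=|B\setminus K|$. For almost every $s$, the set $B\setminus K$ has perimeter $\sigma_K(B)+m'(s)$. Moreover, $\sigma_{K\cup B}$ is obtained from $\sigma_K$ by deleting its part in $B$ and adding mass $m'(s)$ on $\partial B$.

Let $K$ be open and $y\in\partial K$. Call $h'$ an *inner curvature of $K$ at $y$* if there is a smooth function $w$, non-negative on $K^c$ near $y$, with
$$w(y)=0,\qquad\nabla w(y)\ne0,\qquad\operatorname{div}\frac{\nabla w}{\|\nabla w\|}(y)=h'.$$

**Lemma 9.** *Let $K$ be open, with finite volume and perimeter. Suppose that all its inner curvatures are at least $h$, and that for some $c_1,s_1>0$,*
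$$|B(y,s)\setminus K|\ge c_1s^d\qquad\text{for all }y\notin K,\ 0<s\le s_1. \tag{8}$$
*Then there is a 1-Lipschitz function $\varphi_h:\mathbb R^d\to(0,a(h)]$, equal to $a(h)$ outside $K$, such that*
$$Q_K(\varphi_h,\zeta)\le\int\zeta\,d\sigma_K\qquad\text{for all bounded Lipschitz }\zeta\ge0. \tag{9}$$

*Proof.* The function $\varrho=\operatorname{dist}(\cdot,K^c)$ is locally semiconcave in $K$. By Alexandrov's theorem [19, Ch. 6], it has a second-order expansion at almost every $x\in K$.

Fix such a point $x$. Let $s=\varrho(x)$, let $y$ be its nearest point in $K^c$, and let $n=(y-x)/s=-\nabla\varrho(x)$. Put $H=-\nabla^2\varrho(x)$ and $k=\operatorname{tr}H$. Since $\varrho$ is affine on the segment $[x,y]$, we have $n\cdot Hn=0$.

Fix $\gamma\in\mathbb R$. If $z=y+tn+\tau\in K^c$ with $\tau\perp n$, then
$$(s+t)^2+(1-\gamma)^2\|\tau\|^2=\|z-x-\gamma\tau\|^2\ge\varrho(x+\gamma\tau)^2=s^2-s\gamma^2\,\tau\cdot H\tau+o(\|\tau\|^2).$$
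So, for each $\epsilon>0$, the polynomial
$$w=2st+t^2+((1-\gamma)^2+\epsilon)\|\tau\|^2+s\gamma^2\,\tau\cdot H\tau$$
is non-negative on $K^c$ near $y$. Computing its curvature at $y$ and letting $\epsilon\to0$, we get
$$(d-1)(1-\gamma)^2/s+\gamma^2k\ \ge\ h. \tag{10}$$

If $h\le0$, the choice $\gamma=1$ gives $k\ge h$. In this case set $\xi(s)=a(h)e^{-s/a(h)}$.

If $h>0$, let $\ell=(d-1)/h$. The choice $\gamma=0$ gives $\varrho\le\ell$ almost everywhere, hence everywhere. Then $s<\ell$, because $\nabla\varrho(x)\ne0$. The choice $\gamma=1-s/\ell$ gives $k\ge(d-1)/(\ell-s)$. In this case set $\xi(s)=M(\ell-s)/M'(\ell)$ on $[0,\ell]$.

In both cases $\xi(0)=a(h)$, $-1\le\xi'\le0$, and $\xi''(s)-k\xi'(s)\ge\xi(s)$. Define $\varphi_h=\xi(\varrho)$. This function is locally semiconvex in $K$, so the singular part of its Laplacian is non-negative. Hence $\Delta\varphi_h\ge\varphi_h$ in $K$ in the sense of distributions.

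It remains to integrate by parts. Let $f_\epsilon(x)=|K\cap B(x,\epsilon)|/|B_\epsilon|$. By (8), there is $c'\in(0,1)$ such that $f_\epsilon\le1-c'$ on $\{\varrho\le\epsilon/2\}$ for all small $\epsilon$. Also $f_\epsilon$ tends to zero at infinity. So
$$\chi_\epsilon=(f_\epsilon-1+c')_+/c'$$
is Lipschitz with compact support in $K$, and $\chi_\epsilon\to\mathbb 1_K$ in $L^1$. Testing against $\zeta\chi_\epsilon$ gives
$$\int\chi_\epsilon(\nabla\varphi_h\cdot\nabla\zeta+\varphi_h\zeta)\le\int\zeta\|\nabla\chi_\epsilon\|=\frac1{c'}\int\zeta\big(\|\nabla f_\epsilon\|-\|\nabla\min\{f_\epsilon,1-c'\}\|\big).$$
Since $f_\epsilon$ is a mollification of $\mathbb 1_K$, we have $\limsup\int\zeta\|\nabla f_\epsilon\|\le\int\zeta\,d\sigma_K$. By lower semicontinuity,
$$\liminf\int\zeta\|\nabla\min\{f_\epsilon,1-c'\}\|\ge(1-c')\int\zeta\,d\sigma_K.$$
Letting $\epsilon\to0$ proves (9). ∎

*Proof of Theorem 3.* Suppose that a set $K_0$ of volume radius $r_0$ has $T(K_0;1)=P(r_0)F(r_0)-\eta$ with $\eta>0$. We enlarge $K_0$ as far as possible while requiring this deficit to grow exponentially, and then examine the curvature of the resulting set.

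Take $c_0$ from Lemma 8. For $r\ge r_0$, define
$$E(r)=\eta e^{c_0(r-r_0)/4},\qquad\Psi(\omega_dr^d)=P(r)F(r)-E(r).$$
Then
$$\Psi'(\omega_dr^d)=\lambda(r)-\frac{c_0E(r)}{4P(r)}. \tag{11}$$
Choose $\bar V>|K_0|$ with $\Psi(\bar V)\le-\eta$. Choose $c\in(0,1)$ with $c^2\bar V\le\eta/2$. Let $C$ bound $|\Psi'|$ on $[|K_0|,\bar V]$, and put $A=F(r_0)>1$.

Let $\mathcal C$ be the class of 1-Lipschitz functions $\mathbb R^d\to[c,A]$, and put
$$S(K)=\max_{\varphi\in\mathcal C}J(K,\varphi).$$
The maximum exists, because $\mathcal C$ is compact and $J(K,\cdot)$ is upper semicontinuous under locally uniform convergence. The choice $\varphi\equiv c$ gives
$$S(K)\ge2c\operatorname{Per}(K)-\eta/2\qquad\text{if }|K|\le\bar V. \tag{12}$$

*Step 1: a maximal set.* Let $\mathcal K$ be the family of sets $K\supset K_0$ of finite perimeter, modulo null sets, with $|K|\le\bar V$ and $S(K)\le\Psi(|K|)$. It contains $K_0$. By (12), its members have uniformly bounded perimeter. By lower semicontinuity, it is closed under increasing unions.

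Choose $K_0\subset K_1\subset\cdots$ in $\mathcal K$ so that $|K_{j+1}|$ is within $2^{-j}$ of the supremum of the volumes of members containing $K_j$. The union $K$ is maximal in $\mathcal K$. By (12), $|K|<\bar V$.

Let $K'\supset K$ have finite perimeter, with $|K|<|K'|\le\bar V$, and let $\varphi$ attain $S(K')$. Since $K'\notin\mathcal K$,
$$J(K',\varphi)-J(K,\varphi)\ \ge\ S(K')-S(K)\ >\ \Psi(|K'|)-\Psi(|K|). \tag{13}$$

*Step 2: the density estimate.* Let $y$ be a point such that $m(s)=|B(y,s)\setminus K|>0$ for all $s>0$. For almost every small $s$, inequality (13) with $K'=K\cup B(y,s)$ gives
$$2Am'(s)-2c\,\sigma_K(B(y,s))\ge-Cm(s).$$
The isoperimetric inequality gives $\sigma_K(B(y,s))+m'\ge\kappa m^{1-1/d}$, where $\kappa=d\omega_d^{1/d}$. Hence
$$2(A+c)m'\ \ge\ 2c\kappa m^{1-1/d}-Cm\ \ge\ c\kappa m^{1-1/d}$$
for almost every $s\le s_1$, where $s_1$ does not depend on $y$. Integrating gives $m(s)\ge c_1s^d$.

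The remaining points $y$, for which $m(s)=0$ for some $s>0$, form an open set. By the bound just proved and the Lebesgue density theorem, this set agrees with $K$ almost everywhere. We replace $K$ by it. Then $K$ is open and satisfies (8).

*Step 3: first variation.* We claim that for each inner curvature $h'$ at a point $y\in\partial K$, some $\varphi^*$ attaining $S(K)$ satisfies
$$\Psi'(|K|)\le1+2h'\varphi^*(y)-\varphi^*(y)^2. \tag{14}$$

Add $\|z-y\|^4$ to the function $w$ that defines $h'$. Take a small ball $B$ about $y$ such that $\nu=\nabla w/\|\nabla w\|$ is smooth on its closure and $w\ge\|z-y\|^4$ on $B\setminus K$. For small $t>0$, put
$$G_t=B\cap\{w<t\},\qquad K^t=K\cup G_t,\qquad N_t=G_t\setminus K.$$
The set $N_t$ lies in $B(y,t^{1/4})$ and has positive volume by (8).

Let $\chi\ge0$ be a smooth cutoff, compactly supported in $B$ and equal to $1$ near $y$. For $\varphi\in\mathcal C$ and small $t$,
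$$\int\varphi\,d(\sigma_{K^t}-\sigma_K)\le\int\chi\varphi\,d(\sigma_{G_t}-\sigma_{K\cap G_t})\le\int_{G_t}\operatorname{div}(\chi\varphi\nu)-\int_{K\cap G_t}\operatorname{div}(\chi\varphi\nu)=\int_{N_t}\operatorname{div}(\varphi\nu).$$
The second inequality holds because $\|\nu\|=1$ and $\nu$ is the outer normal of $G_t$ inside $B$. Since $2\nu\cdot\nabla\varphi-\|\nabla\varphi\|^2\le1$, it follows that
$$J(K^t,\varphi)-J(K,\varphi)\le\int_{N_t}\big(1+2\varphi\operatorname{div}\nu-\varphi^2\big). \tag{15}$$

Let $\varphi^t$ attain $S(K^t)$. Along a sequence $t\to0$, these functions converge locally uniformly to some $\varphi^*\in\mathcal C$. By (13) and (15), $J(K,\varphi^t)\ge S(K)-O(|N_t|)$, so $\varphi^*$ attains $S(K)$. Combining (13) with (15), dividing by $|N_t|$ and letting $t\to0$ proves (14).

*Step 4: an upper bound on the least curvature.* Let $h$ be the infimum of the inner curvatures of $K$. An inscribed ball touching $\partial K$ shows that $h<\infty$. Since $\varphi^*\ge c$, inequality (14) shows that $h>-\infty$.

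Put $\bar h=\min\{h,(d-1)/r_0\}$, so that $a(\bar h)\le A$, and put $r=\operatorname{rad}K\ge r_0$. Lemma 9 applies with $\bar h$, and $\max\{\varphi_{\bar h},c\}\in\mathcal C$. Using (9) with $\zeta=\varphi_{\bar h}$, and then the isoperimetric inequality,
$$\Psi(|K|)\ge S(K)\ge J(K,\varphi_{\bar h})-c^2\bar V\ge a(\bar h)\operatorname{Per}(K)-\frac\eta2\ge a(\bar h)P(r)-\frac{E(r)}2 .$$
Thus
$$a(\bar h)\le F(r)-\frac{E(r)}{2P(r)}. \tag{16}$$
In particular $a(\bar h)<A$, so $\bar h=h$.

*Step 5: contradiction.* Let $\varphi^*$ be any function attaining $S(K)$, and put $\zeta=(\varphi_h-\varphi^*)_+$. Then $\varphi^*+\zeta\in\mathcal C$. By (9),
$$0\ge J(K,\varphi^*+\zeta)-J(K,\varphi^*)=2\Big[\int\zeta\,d\sigma_K-Q_K(\varphi_h,\zeta)\Big]+Q_K(\zeta,\zeta)\ge Q_K(\zeta,\zeta).$$
So $\zeta=0$ on $K$, and by continuity $\varphi^*\ge a(h)$ on $\partial K$.

The function $x\mapsto1+2h'x-x^2$ decreases for $x\ge h'$, and $a(h)>h$. Applying (14) to inner curvatures $h'\to h$ therefore gives
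$$\Psi'(|K|)\le1+2h\,a(h)-a(h)^2 .$$
By Lemma 8 and (16), the right side is at most $\lambda(r)-c_0E(r)/(2P(r))$. This contradicts (11). ∎

## Appendix D: Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Put $\rho(t)=\operatorname{rad}\{v<t\}$. By Sard's theorem, almost every $t\in(\inf v,t_1)$ is a regular value. For such $t$, the set $K=\{v<t\}$ is bounded and smooth, and the coarea formula gives
$$P(\rho)\rho'=\int\|\nabla v\|^{-1}d\sigma_K.$$
For Lipschitz $\varphi$, Picone's identity gives, in $K$,
$$\operatorname{div}\Big(\frac{\varphi^2\nabla v}v\Big)=\|\nabla\varphi\|^2-\Big\|\nabla\varphi-\frac{\varphi\nabla v}v\Big\|^2+\frac{\varphi^2\Delta v}v\le\|\nabla\varphi\|^2+R^2\varphi^2 .$$
Integrating over $K$,
$$2\int\varphi\,d\sigma_K-\int_K(\|\nabla\varphi\|^2+R^2\varphi^2)\le\int\Big(2\varphi-\frac{\varphi^2\|\nabla v\|}t\Big)d\sigma_K\le t\int\frac{d\sigma_K}{\|\nabla v\|}.$$
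Theorem 3 now gives $t\rho'\ge F(R\rho)/R$, that is, $(\log M(R\rho))'\ge1/t$ almost everywhere. The function $\log M(R\rho(t))$ is non-decreasing, so its increments are at least the integral of its derivative. ∎

*Proof of Theorem 1.* Put $u=1-p(\cdot\,;\delta)$ and $b=1-\beta$. We may assume that $\rho_1=\operatorname{rad}\{u>b\}$ is finite. Since $u$ is Lipschitz, $\{u\ge b'\}$ is then compact for every $b'>b$. So $u$ is not constant, $0<u<1$, and $u$ attains its maximum, which is at least $1-\alpha$.

Define $R_0$ by $U(0,R_0)=\max u$, and set
$$(\tilde R,\tilde r)=\begin{cases}(R,r_0)&\text{if }R_0\le R,\\(R_0,0)&\text{if }R_0>R.\end{cases}$$
Let $v=V_{\tilde R}(u)$, $t_0=M(\tilde R\tilde r)$ and $t_1=V_{\tilde R}(b)>t_0$. In both cases, $\{v\le t_0\}$ is non-empty and has volume radius at least $\tilde r$.

Put $\rho(t)=\operatorname{rad}\{v<t\}$, which is left-continuous. By Lemmas 2 and 4,
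$$1\le\frac{M(\tilde R\rho(t))}t\le\frac{M(\tilde R\rho_1)}{t_1},\qquad t_0<t<t_1. \tag{17}$$
Thus $U(\rho_1,\tilde R)\le b$. Since $\tilde R\ge R$, we get $U(\rho_1,R)\le b=U(r_1,R)$, and so $\rho_1\ge r_1$.

Suppose that $\rho_1=r_1$. Then $\tilde R=R$, and (17) gives $M(R\rho(t))=t$ on $(t_0,t_1)$. Fix $t_2$ in this interval. If $\delta$ is not a translate of $\delta_R$, Lemma 2 and compactness give $R'\in(0,R)$ with $\Delta v\le R'^2v$ on $\{v\le t_2\}$.

By Lemma 4, $M(R'\rho(t))/M(R\rho(t))$ is then non-decreasing on $(t_0,t_2)$. But $\rho$ is strictly increasing there, and the logarithmic derivative of this ratio with respect to $\rho$ is $R'/F(R'\rho)-R/F(R\rho)<0$. This is a contradiction. Conversely, translates of $\delta_R$ give equality by (1). ∎

## Appendix E: Proofs of Theorems 5–7

Write $p=p(\cdot\,;\delta)$ and $p_R=p(\cdot\,;\delta_R)$.

*Proof of Theorem 5.* For $s>0$, let $\mathcal I_s=\{t\in[0,1]:g(1)-g(t)>s\}$. Then
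$$L_g(\delta;\Theta_0)=\int_0^\infty|\{p\in\mathcal I_s\}\setminus\Theta_0|\,ds.$$
Each $\mathcal I_s$ has the form $[0,\beta)$ or $[0,\beta]$. If $\alpha<\beta<1$, Theorem 1 gives
$$|\{p\in\mathcal I_s\}\setminus\Theta_0|\ \ge\ |\{p<\beta\}|-|\Theta_0|\ \ge\ |\{p_R\in\mathcal I_s\}\setminus B_{r_0}|. \tag{18}$$
If $\beta\le\alpha$, the last quantity is zero. If $\beta=1$, the first is infinite. Integrating over $s$ proves (2).

If $g$ is not constant on $(\alpha,1)$, the case $\alpha<\beta<1$ occurs for a set of $s$ of positive measure. Equality of finite losses then forces equality in Theorem 1 for some $\beta$. So $\delta$ is a translate of $\delta_R$. The set $\Theta_0$ lies in the ball $\{p\le\alpha\}$ and has the same volume. ∎

*Proof of Theorem 6.* Let $u=1-p$ and $u_R=1-p_R$. Suppose that $\operatorname{rad}\{u\ge U(r,R)\}<r$ for every $r\in(0,r_0)$. Then
$$\Lambda_0(u\ge b)\le\Lambda_0^\sharp(u_R\ge b)\qquad\text{for all }b\in(0,1).$$
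For $b=U(r,R)$ with $0<r<r_0$, this follows from the rearrangement inequality in Section II, and it is strict for all small $r$. For $b\le U(r_0,R)$ the right side is one. For $b\ge U(0,R)$ the left side is zero. Integrating over $b$ gives $\int u\,d\Lambda_0<1-\alpha$, which contradicts the false-alarm constraint.

Hence $\operatorname{rad}\{u\ge U(r,R)\}\ge r$ for some $r\in(0,r_0)$. Apply Theorem 1 with radius $r$ and level $1-U(r,R)$, which correspond to the same threshold $R$. This gives (18) whenever $1-U(r_0,R)<\beta<1$. We conclude as in the proof of Theorem 5. ∎

*Proof of Theorem 7.* It suffices to prove the stochastic ordering
$$\Lambda_1(p\ge b)\le\Lambda_1^\sharp\big(U(\|\theta\|,R)\ge b\big),\qquad0<b<1 .$$
For $b\le\alpha$ the right side is one. Let $b>\alpha$, and suppose that $\{p\ge b\}$ is non-empty, with volume radius $r$. Define $R'$ and $r'$ by $U(r,R')=b$ and $U(r',R')=\alpha$.

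Theorem 1, applied to $1-\delta$ with levels $1-b<1-\alpha$, gives $r'\le\operatorname{rad}\{p>\alpha\}\le r_1$. Hence $R'\le R$ and $U(r,R)\ge b$. The claim follows from $\Lambda_1(p\ge b)\le\Lambda_1^\sharp(B_r)$. ∎
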